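# Blockwise CP Decomposition under Fine Tensor Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor partition regression cuts an image into $S$ blocks and summarizes each block by the subject scores of a rank-$R$ CP decomposition. We ask what happens to this decomposition when the partition of a smooth image is refined. We obtain the exact leading term of the approximation error for every rank, dimension and number of channels. For grayscale planar images, CP is asymptotically as accurate as unrestricted principal component analysis at every rank. For color or volumetric images it is not, and we determine exactly the ranks at which it loses for almost every covariance. We also give a discriminant whose sign decides whether a best rank-two fit exists on small blocks. It is negative for all stationary images outside explicit degenerate cases. For these images the rank-two features do not exist, and along any minimizing sequence the two scores become collinear.

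**Keywords:** CP degeneracy, Flat limit, Principal component analysis, Tensor partition

**Mathematics Subject Classification (2020):** 62H25, 62H35, 15A69

## 1 Introduction

Images enter regression models as tensors, and their dimension must usually be reduced first. One approach divides the image into blocks, stacks each block over subjects, and keeps the subject factors of a CP decomposition (Miranda et al., 2018). The paper *Varying Coefficient Tensor Regression* (hereafter VCTR) uses these factors as covariates in a varying coefficient model. Its theory fixes the number of blocks $S$ and the rank $R$, and takes the factors as given. Its data analysis selects $R=2$ and finds that finer partitions call for smaller ranks. This suggests a question. As the partition is refined, what does the rank-one structure of the CP components cost, and do the components exist at all?

Earlier work treats three related problems. Covariance matrices on shrinking point sets are studied under the name of the flat limit (Driscoll and Fornberg, 2002). Barthelmé and Usevich (2021) found the leading terms of their eigenvalues, which describes principal component analysis (PCA) on small blocks. The theory of typical ranks asks when a generic subspace is spanned by rank-one tensors (ten Berge, 2000; Breiding et al., 2024; Ranestad et al., 2024). For $p\times p$ blocks this requires $R\ge (p-1)^2+1$. Finally, best CP approximations can fail to exist on sets of positive volume (de Silva and Lim, 2008). Stegeman and Friedland (2016) gave a criterion at rank two in terms of all local optima of a Tucker problem, and Zhou et al. (2020) studied the phenomenon for coefficient tensors in regression.

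Small blocks of a smooth image are far from generic tensors, and we know of no analysis of their CP decomposition. We reduce the problem to approximation by truncated products of univariate polynomials. In the grayscale planar case these products are flexible enough to match PCA at every rank, including ranks far below $(p-1)^2+1$. In three dimensions and at suitable large ranks, they typically recover a vanishing share of the gain of PCA over fixed polynomials. A second-order analysis then shows that stationarity itself causes nonexistence at rank two.

Section 2 formulates the problem and its limit. Section 3 states the main results, and Section 4 applies them to stationary images. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notations and preliminaries

An image is a random field $X:[0,1]^D\to\mathbb R^q$ with $D\ge2$ spatial dimensions and $q$ channels. The symbol $\mathrm E$ may denote either a population expectation or an average over $n$ subjects, so the results also apply to observed data tensors. For random quantities, limits and the symbols $O$ and $o$ refer to the $L^2$ norm.

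Let $G\subset[-1/2,1/2]$ consist of $p\ge2$ equispaced points, symmetric about $0$. We identify a $q\times p\times\cdots\times p$ tensor with a function $F:G^D\to\mathbb R^q$ and put $\|F\|^2=p^{-D}\sum_u|F(u)|^2$. Its spatial mean is $\bar F$. It has **rank one** if $F(u)=v\prod_d f_d(u_d)$ with $v\in\mathbb R^q$.

Let $\pi_0=1,\pi_1=u,\pi_2,\dots$ be the monic orthogonal polynomials on $G$. For a multi-index $\alpha$, write $\pi_\alpha(u)=\prod_d\pi_{\alpha_d}(u_d)$ and $w_\alpha=\|\pi_\alpha\|^2$. Put $w=\|\pi_1\|^2$.

### 2.2 Tensor partition and blockwise fits

Divide $[0,1]^D$ into $S=h^{-D}$ cubes of side $h$. The block centered at $x$ is $\mathcal X_{x,h}(u)=X(x+hu)$. Its CP error is

$$e^{\rm cp}(x,h)=\inf\ \mathrm E\Big\|\mathcal X_{x,h}-\sum_{r=1}^R s_r\,\mathcal U_r\Big\|^2, \tag{1}$$

where the $\mathcal U_r$ are nonrandom real rank-one tensors and the scores $s_r$ are random. When $\mathrm E$ is a sample average, this is the least squares form of decomposition (6) in VCTR.

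Dropping the rank-one requirement gives the PCA error $e^{\rm pc}(x,h)$. Let $\mathcal E^{\rm cp}(R,S)$ and $\mathcal E^{\rm pc}(R,S)$ be the averages of these errors over blocks. We let $S\to\infty$ with $R$ and $p$ fixed.

### 2.3 The limiting problem

Put $N_k=q\binom{k+D}{D}$ and $N_{-1}=0$. Given $R$, define $k$, $c$ and $\nu$ by

$$N_{k-1}\le R<N_k,\qquad c=N_k-R,\qquad \nu=Dk+q-1. \tag{2}$$

Let $J$ be the $N_k$-dimensional space of $\mathbb R^q$-valued polynomials $g=\sum_{|\alpha|\le k}g_\alpha z^\alpha$. Write $J=J_-\oplus J_+$ and $g=g_-+g_+$ for the parts of degree less than $k$ and equal to $k$. We give $J_+$ the norm $|g|^2=\sum w_\alpha|g_\alpha|^2$. The Taylor polynomial of the image and its second moment matrix are

$$\xi(x)=\sum_{|\alpha|\le k}\frac{\partial^\alpha X(x)}{\alpha!}z^\alpha,\qquad \Gamma(x)=\mathrm E\,\xi(x)\xi(x)^\top .$$

Let $Y\subset J$ be the set of products $v\prod_df_d(z_d)$ of polynomials, truncated at total degree $k$. Let $\mathbb G$ be the Grassmannian of $R$-dimensional subspaces of $J$. Let $\mathbb S\subset\mathbb G$ be the closure of the set of subspaces spanned by elements of $Y$.

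The subspaces that project onto $J_-$ form an open dense set $\mathbb G^\circ$. Each of them has a unique representation

$$V=\{g+Ag:g\in J_-\}\oplus W,\qquad W\subset J_+,\quad A:J_-\to W^\perp\subset J_+ .$$

With $\Pi_W$ denoting orthogonal projection, put $P_Vg=g_-+Ag_-+\Pi_Wg_+$. Among the elements of $V$ with lower part $g_-$, this is the one whose top part is closest to $g_+$. For a random $\xi\in J$ with second moment matrix $\Gamma$, define

$$Q_\Gamma(V)=\mathrm E|\xi-P_V\xi|^2,\qquad \Phi^{\rm pc}(\Gamma)=\inf_{\mathbb G^\circ}Q_\Gamma,\qquad \Phi^{\rm cp}(\Gamma)=\inf_{\mathbb S\cap\mathbb G^\circ}Q_\Gamma .$$

Suppose that $\Gamma$ is positive definite, and let $\xi_+=T\xi_-+\varepsilon$ be the least squares regression of $\xi_+$ on $\xi_-$. Then

$$Q_\Gamma(V)=\mathrm E|\Pi_{W^\perp}\varepsilon|^2+\mathrm E|(\Pi_{W^\perp}T-A)\xi_-|^2. \tag{3}$$

Thus $\Phi^{\rm pc}(\Gamma)$ is the sum of the $c$ smallest eigenvalues of the second moment operator of $\varepsilon$. A minimizer $V_\Gamma$ is the graph of $T$ plus a leading eigenspace $W$. We call $\Gamma$ **efficient** if $\Phi^{\rm cp}(\Gamma)=\Phi^{\rm pc}(\Gamma)$.

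## 3 Asymptotic theory

The results on the approximation error use the following conditions.

(C1) $X$ has $C^k$ paths, $\mathrm E\|X\|_{C^k}^2<\infty$, and $p\ge k+1$.

(C2) $\Gamma(x)$ is positive definite for almost every $x$.

### 3.1 Asymptotic properties of the approximation error

**Theorem 1** *Under (C1) and (C2), as $S\to\infty$,*

$$S^{2k/D}\,\mathcal E^{\rm cp}(R,S)\to\int\Phi^{\rm cp}(\Gamma(x))\,dx,\qquad S^{2k/D}\,\mathcal E^{\rm pc}(R,S)\to\int\Phi^{\rm pc}(\Gamma(x))\,dx .$$

*Both limits are positive and finite.*

The PCA statement is a form of the flat limit of Barthelmé and Usevich (2021). The CP statement quantifies the trade-off between partition and rank. The exponent improves only when $R$ reaches one of the numbers $N_k$. For color planar images, the error has order $1$ for $R\le2$, order $S^{-1}$ for $3\le R\le8$, and order $S^{-2}$ for $9\le R\le17$.

**Theorem 2** *If $(D,q)=(2,1)$, every positive definite $\Gamma$ is efficient. Hence, under (C1) and (C2), for every $R$,*

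$$\mathcal E^{\rm cp}(R,S)/\mathcal E^{\rm pc}(R,S)\to1 .$$

**Theorem 3** *Let $c$ and $\nu$ be as in (2).*

*(i) If $c>\nu$, almost every positive definite $\Gamma$ is inefficient, and $\sup_\Gamma\Phi^{\rm cp}(\Gamma)/\Phi^{\rm pc}(\Gamma)=\infty$.*

*(ii) If $c\le\nu$, the efficient matrices contain a nonempty open set.*

At $R=N_{k-1}$ we have $c=q\binom{k+D-1}{D-1}$. Unless $(D,q)=(2,1)$, this exceeds $\nu$ for all large $k$. So the conclusion of Theorem 2 characterizes grayscale planar images. Table 1 lists the first ranks covered by (i).

Table 1: Ranks at which CP is inefficient for almost every $\Gamma$.

| Image | $(D,q)$ | Ranks |
|---|---|---|
| Grayscale, planar | $(2,1)$ | none |
| Color, planar | $(2,3)$ | 3–4, 9–11, 18–21, … |
| Grayscale, volume | $(3,1)$ | 10, 20–22, 35–40, … |

We next measure the typical size of the loss. At $R=N_{k-1}$ one may skip fitting and use the fixed rank-one tensors $e_j\pi_\alpha$, where $|\alpha|<k$ and $e_j$ runs over the standard basis of $\mathbb R^q$. Their limiting constant is $Q_\Gamma(J_-)$. For $T\neq0$, the share of the gain of PCA that CP recovers is

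$$\rho(\Gamma)=\frac{Q_\Gamma(J_-)-\Phi^{\rm cp}(\Gamma)}{Q_\Gamma(J_-)-\Phi^{\rm pc}(\Gamma)}\in[0,1].$$

**Theorem 4** *Let $R=N_{k-1}$. Fix the second moment matrices of $\xi_-$ and $\varepsilon$, and draw $T$ uniformly from a sphere of the norm $\|T\|_*^2=\mathrm E|T\xi_-|^2$. With probability at least $1-2e^{-R\nu}$,*

$$\rho(\Gamma)\le C\,(\nu/c)\log(DR),$$

*where $C$ is an absolute constant.*

For grayscale volumes the bound is $O(R^{-1/3}\log R)$, whereas $\rho=1$ in the plane.

### 3.2 Asymptotic properties of the fitted factors

We now take $R=2$ and ask whether the infimum in (1) is attained. Conditions (C1) and (C2) are replaced by the following, where (C4) refers to a given point $x$.

(C3) $X$ has $C^2$ paths and $\mathrm E\|X\|_{C^2}^2<\infty$.

(C4) *Case $q=1$.* Put $\zeta_0=X(x)$, with $\mathrm E\zeta_0^2>0$, and $\gamma=\mathrm E(\zeta_0\nabla X)/\mathrm E\zeta_0^2$. The second moment matrix $\Lambda=(\lambda_{de})$ of $\nabla X-\gamma\zeta_0$ has a simple largest eigenvalue $\lambda_{\max}$. Its unit eigenvector $\ell$ has at least two nonzero entries.

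*Case $q\ge2$.* The second eigenvalue of $\mathrm EX(x)X(x)^\top$ exceeds the third, read as $0$ if $q=2$. Let $O\in\mathbb R^{q\times2}$ hold the two leading orthonormal eigenvectors, and put $Z=O^\top X$. Let $M_d$ be the $2\times2$ least squares coefficient of $\partial_dZ$ on $Z$ at $x$. Give $2\times2$ matrices the inner product $\langle M,N\rangle=\mathrm E(MZ)^\top NZ$. Among unit matrices $N\perp I$, the maximizer $N^*$ of $\sum_d\langle M_d,N\rangle^2$ is unique up to sign.

For $q=1$, put $\zeta_1=\ell^\top(\nabla X-\gamma\zeta_0)$, and let $(m^*,b^*)$ minimize the strictly convex quadratic

$$\varphi(m,b)=\sum_{d<e}\mathrm E\big\{\partial_d\partial_eX-\gamma_d\gamma_e\zeta_0-(\gamma_d\ell_e+\ell_d\gamma_e)\zeta_1-\ell_d\ell_e(b\zeta_0+m\zeta_1)\big\}^2. \tag{4}$$

Define the discriminant

$$\Delta(x)=\begin{cases}(m^*)^2+4b^*,&q=1,\\ (\operatorname{tr}N^*)^2-4\det N^*,&q\ge2.\end{cases}$$

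**Theorem 5** *Let $R=2$. Suppose that (C3) holds, and that (C4) holds on a compact set $K\subset[0,1]^D$. For all sufficiently large $S$:*

*(i) if $\Delta<0$ on $K$, the infimum (1) is attained on no block meeting $K$;*

*(ii) if $\Delta>0$ on $K$, it is attained on every block meeting $K$.*

## 4 Stationary images

Suppose that $\mathrm EX(x)X(y)^\top$ depends only on $x-y$. The discriminant then has a definite sign.

**Theorem 6** *Let $X$ be stationary and satisfy (C3). If $q=1$, assume (C4). If $q\ge2$, assume the eigenvalue gap in (C4), and that $\mathrm E(Z_2\,\partial_dZ_1)\ne0$ for some $d$. Then $\Delta<0$, so for large $S$ no block has a best rank-two fit.*

*The same holds for the data tensors of independent copies of $X$: almost surely, for every sufficiently large $n$, it holds for all sufficiently large $S$.*

For grayscale planar images the assumption is simply $\mathrm E(\partial_1X\,\partial_2X)\ne0$. For color images it says that the two leading color components are not exactly in phase.

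**Remark 1** When (1) is not attained, the correlation of the two scores tends to $1$ in absolute value along every minimizing sequence (Lemma 2 below). Condition (C4) of VCTR requires a well-conditioned covariate matrix. In the setting of Theorem 6, the conditioning becomes arbitrarily bad as the CP fit approaches its infimum.

Efficiency can also be decided explicitly at the first ranks where it is in doubt.

**Proposition 1** *Let $X$ be stationary and satisfy (C1) and (C2).*

*(i) If $q\ge2$ and $R=q$, then $\Gamma$ is efficient if and only if $\mathrm E(\partial_dX\,X^\top)=0$ for all $d$.*

*(ii) Let $q=1$, $D\ge3$ and $R=D+1$, and suppose that all $\lambda_{de}=\mathrm E(\partial_dX\,\partial_eX)$ are nonzero. Then $\Gamma$ is efficient if and only if there is $a\in\mathbb R^D$ with $\lambda_{de}=-a_da_e$ for all $d\ne e$. For $D=3$ this means $\lambda_{12}\lambda_{13}\lambda_{23}<0$.*

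**Remark 2** In (ii) with $D=3$ we have $c=\nu$, so Theorem 3(ii) cannot be extended to all $\Gamma$. We do not classify the efficient matrices in general when $c\le\nu$, and we treat existence only at $R=2$. The results concern approximation of the covariate. They make no claim about prediction error, or about the nine-block partition in the data analysis of VCTR.

## 5 Appendix: Proof of asymptotic theory

### 5.1 Asymptotics of the approximation error

**Lemma 1** *Suppose that $\mathrm E\xi_-\xi_-^\top$ is positive definite. Let $\eta_j$ be bounded in $L^2$ and take values in $V_j\in\mathbb S$, with $(\eta_j)_-\to\xi_-$. Then some $V\in\mathbb S\cap\mathbb G^\circ$ satisfies*

$$Q_\Gamma(V)\le\liminf_j\mathrm E|\xi_+-(\eta_j)_+|^2 .$$

*The same holds with $\mathbb G$ in place of $\mathbb S$. In particular, the infimum defining $\Phi^{\rm cp}$ is attained.*

**Proof of Lemma 1:** Pass to a subsequence realizing the lower limit, along which $V_j\to V\in\mathbb S$ and $\eta_j\to\eta$ weakly. Then $\eta\in V$ almost surely and $\eta_-=\xi_-$. The values of $\xi_-$ span $J_-$, so $V\in\mathbb G^\circ$. The definition of $P_V$ gives $Q_\Gamma(V)\le \mathrm E|\xi_+-\eta_+|^2$, and weak lower semicontinuity gives the bound. For the last assertion, take $\eta_j=P_{V_j}\xi$ along a minimizing sequence. ∎

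**Proof of Theorem 1:** Define linear maps between tensors and $J$ by

$$(L_hF)_\alpha=h^{-|\alpha|}w_\alpha^{-1}p^{-D}\sum_uF(u)\pi_\alpha(u),\qquad H_hg=\sum_{|\alpha|\le k}h^{|\alpha|}g_\alpha\pi_\alpha .$$

Fix $x$ with $\Gamma(x)$ positive definite, and let $\mathcal X$ be the block containing $x$. The difference $u^\beta-\pi_\beta$ is a combination of the $\pi_\alpha$ with $|\alpha|<|\beta|$. Taylor's formula at the block center, (C1) and dominated convergence therefore give

$$L_h\mathcal X\to\xi(x),\qquad \mathcal X=H_hL_h\mathcal X+o(h^k). \tag{5}$$

Using the $N_{k-1}$ tensors $e_j\pi_\alpha$ with $|\alpha|<k$ also gives $e^{\rm pc}\le e^{\rm cp}\le Ch^{2k}$, uniformly over blocks.

*Lower bound.* Let $\hat{\mathcal X}=\sum s_r\mathcal U_r$ have error $e^{\rm cp}+o(h^{2k})$. The map $L_h$ sends rank-one tensors into $Y$. After adding monomials if necessary, $\eta_h=L_h\hat{\mathcal X}$ takes values in some $V_h\in\mathbb S$. Bessel's inequality gives

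$$h^{-2k}\mathrm E\|\mathcal X-\hat{\mathcal X}\|^2\ge\sum_{|\alpha|\le k}w_\alpha h^{2|\alpha|-2k}\,\mathrm E|(L_h\mathcal X-\eta_h)_\alpha|^2 .$$

The left side is bounded. By (5), $\eta_h$ is bounded and $(\eta_h)_-\to\xi_-$. Lemma 1 yields $\liminf h^{-2k}e^{\rm cp}\ge\Phi^{\rm cp}(\Gamma(x))$.

*Upper bound.* Let $V\in\mathbb G^\circ$ have a basis in $Y$. If a basis element $y$ is the truncation of $v\prod_d\sum_{i\le k}f_{di}z_d^i$, put

$$\tilde H_hy=v\prod_d\sum_{i\le k}h^if_{di}\pi_i(u_d).$$

This tensor has rank one and equals $H_hy+O(h^{k+1})$. Extend $\tilde H_h$ linearly to $V$. Then $\tilde H_hP_VL_h\mathcal X$ is a CP fit, and by (5) its residual is $H_h(I-P_V)L_h\mathcal X+o(h^k)$. Since $I-P_V$ maps into $J_+$, its error is $h^{2k}\{Q_{\Gamma(x)}(V)+o(1)\}$.

Such $V$ are dense in $\mathbb S\cap\mathbb G^\circ$, and $Q_\Gamma$ is continuous on $\mathbb G^\circ$. Hence $h^{-2k}e^{\rm cp}\to\Phi^{\rm cp}(\Gamma(x))$. For PCA, replace $\mathbb S$ by $\mathbb G$ and $\tilde H_h$ by $H_h$. Bounded convergence in $x$ gives both limits, and (3) gives positivity. ∎

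**Proof of Theorem 2:** We show that $\mathbb S=\mathbb G$. Here $k\ge1$. Take $a+b=k-1$, and polynomials $f(z_1)$ and $g(z_2)$ of degrees $a$ and $b$ with all coefficients nonzero. Let $L$ be the space of truncations of $\tilde fg+f\tilde g$, where

$$\tilde f\in\operatorname{span}(z_1^{a+1},\dots,z_1^k),\qquad \tilde g\in\operatorname{span}(z_2^{b+1},\dots,z_2^k).$$

Every term of $\tilde f\tilde g$ has degree above $k$. Truncating $(f+\tilde f)(g+\tilde g)$ therefore shows that the whole affine space $fg+L$ lies in $Y$.

The pair $(\tilde f,\tilde g)$ has $k+1$ coefficients. The coefficient of $z_1^iz_2^{k-i}$ in $\tilde fg+f\tilde g$ is $\tilde f_ig_{k-i}$ for $i>a$, and $f_i\tilde g_{k-i}$ for $i\le a$. So $L$ projects isomorphically onto $J_+$, that is, $J=J_-\oplus L$.

Every monomial in $J_-$ is a limit of such products $fg$. We can therefore choose among them a basis $y_1,\dots,y_{N_{k-1}}$ of $J_-$, with associated spaces $L_r$. Call a linear map $A:J_-\to J_+$ good if its graph meets each $y_r+L_r$ in exactly one point, and these points are linearly independent. By Cramer's rule, this is the nonvanishing of a polynomial in $A$. The map $A=0$ is good, so good maps form an open dense set. Their graphs are spanned by elements of $Y$.

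Finally let $V=\operatorname{graph}(A)\oplus W$ with $A$ good. The graphs of $A+B$, for small $B:J_-\to W$, lie in $V$ and span it. These maps are good, so $V$ is spanned by elements of $Y$. Such $V$ are dense in $\mathbb G$. The limit of the ratio follows from Theorem 1. ∎

**Proof of Theorem 3:** By (3), $V_\Gamma$ is the unique minimizer on the open set of full measure where the second moment operator of $\varepsilon$ has distinct eigenvalues. On this set, Lemma 1 gives

$$\Gamma\text{ is efficient}\iff V_\Gamma\in\mathbb S. \tag{6}$$

The map $\Gamma\mapsto V_\Gamma$ is continuous there and onto $\mathbb G^\circ$. It also pulls null sets back to null sets. To see this, use $T$ and the second moments of $\xi_-$ and $\varepsilon$ as coordinates for $\Gamma$. Draw them independently, with $T$ Gaussian and the other two isotropic Wishart. Then $W$ is uniform, and given $W$, the map $A=\Pi_{W^\perp}T$ is Gaussian.

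Normalizing $v_1=1$ and $f_d(0)=1$ parametrizes a dense set of lines in $Y$ injectively by $\nu$ numbers. So $\mathbb S$ is the closure of the image of a rational map $\sigma$ from $\mathbb R^{R\nu}$ to $\mathbb G$. The dimension of $\mathbb G$ is $Rc$.

(i) If $c>\nu$, then $\mathbb S$ is a semialgebraic set of lower dimension, and (6) gives the first claim.

For the second, choose $V_0\in\mathbb G^\circ\setminus\mathbb S$ and a positive semidefinite $\Gamma_0$ with range $V_0$. The function $Q_{\Gamma_0}$ vanishes only at $V_0$, so $\Phi^{\rm cp}(\Gamma_0)>0$ by Lemma 1. Since $Q_\Gamma$ is linear in $\Gamma$,

$$\Phi^{\rm cp}(\Gamma_0+\epsilon I)\ge\Phi^{\rm cp}(\Gamma_0),\qquad \Phi^{\rm pc}(\Gamma_0+\epsilon I)\le\epsilon\, Q_I(V_0).$$

Now let $\epsilon\to0$.

(ii) We follow the usual argument for typical ranks. The complex projective closure of $Y$ is irreducible of dimension $\nu$. It spans the ambient space, because it contains the monomials. For an irreducible spanning variety of dimension at least one, a general hyperplane section spans the hyperplane, and the section is irreducible if the variety has dimension at least two (Harris, 1992, Proposition 18.10).

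Applying this $c\le\nu$ times shows that a general complex $R$-dimensional subspace is spanned by points of the variety. So the complexification of $\sigma$ has dense image. Its differential is then surjective on a nonempty Zariski open set, which contains real points. Thus $\mathbb S$ has an interior point, and (6) completes the proof. ∎

**Proof of Theorem 4:** Here $W=0$, and (3) reads $Q_\Gamma=\Phi^{\rm pc}+\|A-T\|_*^2$. Since $\|T\|_*^2-\|A-T\|_*^2\le\langle A,T\rangle_*^2/\|A\|_*^2$, we have

$$\rho\le\sup\{\cos^2(A,T):A\ne0,\ \operatorname{graph}(A)\in\mathbb S\}.$$

If the columns of $B$ are $R$ normalized elements of $Y$, their span is the graph of $B_+B_-^{-1}$ whenever the inverse exists. This matrix is proportional to $\psi=B_+\operatorname{adj}(B_-)$, a polynomial of degree at most $\delta=R(D+1)$ in $n_0=R\nu$ variables. It suffices to bound the supremum over the nonzero values of $\psi$.

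We use the standard passage from sign patterns to packing numbers. Put $\epsilon=c^{-1/2}$, and suppose that $e^{n_0t}$ values of $\psi$ are at pairwise angles at least $\epsilon$. A uniform random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $M$ hyperplanes strictly separate all pairs, where $n_0\le M\le n_0(1+2\pi t/\epsilon)$.

Warren (1968) proved that $M\ge n_0$ real polynomials of degree at most $\delta$ in $n_0$ variables have at most $(4e\delta M/n_0)^{n_0}$ strict sign patterns. Hence

$$e^t\le4e\delta(1+2\pi t/\epsilon)\le(16\pi e\delta/\epsilon)\,e^{t/2}.$$

Since $c=DR/k$, this gives $t\le t_0=C_0\log(DR)$ for an absolute constant $C_0$. A maximal separated set is thus an $\epsilon$-net of directions with at most $e^{n_0t_0}$ elements.

For fixed $A$, concentration on the sphere gives $P(|\cos(A,T)|>\tau)\le2e^{-Rc\tau^2/2}$. Take $\tau^2=2(t_0+1)\nu/c$. With probability at least $1-2e^{-n_0}$, all cosines on the net are at most $\tau$ in absolute value. On this event $\rho\le(\tau+\epsilon)^2$, which is the stated bound. ∎

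### 5.2 Asymptotics of the fitted factors

The following fact is known (de Silva and Lim, 2008; Krijnen et al., 2008).

**Lemma 2** *Let $R=2$, and suppose that (1) is not attained. Along any minimizing sequence, $\mathrm E\|s_r\mathcal U_r\|^2\to\infty$ for $r=1,2$, and $(\mathrm Es_1s_2)^2/(\mathrm Es_1^2\,\mathrm Es_2^2)\to1$.*

**Proof of Lemma 2:** Normalize $\|\mathcal U_r\|=1$. The sum of the two terms is bounded. If one term were bounded along a subsequence, both would be, and limits of the $\mathcal U_r$ with weak limits of the $s_r$ would give a minimizer. So both diverge, and the cosine between them tends to $-1$. That cosine is $\langle\mathcal U_1,\mathcal U_2\rangle$ times the cosine between $s_1$ and $s_2$. ∎

**Proof of Theorem 5:** Suppose that the assertion fails. Then there are blocks $\mathcal X$, with $h\to0$ and centers tending to some $x\in K$, and CP fits $\hat{\mathcal X}=s_1\mathcal U_1+s_2\mathcal U_2$ with error $e^{\rm cp}+o(h^4)$. In case (i) these fits are exact minimizers. In case (ii), by Lemma 2, they can be chosen so that the norms of their terms tend to infinity.

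As in Stegeman and Friedland (2016), we use the fact that a minimizer is also a local minimizer in a larger family.

**Case $q=1$.** Let $\Pi$ be the orthogonal projection onto additive functions $\sum_df_d(u_d)$, and put $\Pi^\perp=I-\Pi$. Taylor's formula gives

$$\bar{\mathcal X}\to\zeta_0,\qquad \frac{\mathcal X-\bar{\mathcal X}}h\to u^\top\nabla X,\qquad \frac{\Pi^\perp\mathcal X}{h^2}\to\sum_{d<e}u_du_e\,\partial_d\partial_eX. \tag{7}$$

*Step 1: first-order form.* Consider any fit with values in a nonrandom plane and error at most $h^2w(\operatorname{tr}\Lambda-\lambda_{\max})+o(h^2)$. This error is achieved by the additive fit $\bar{\mathcal X}(1+hu^\top\gamma)+h\zeta_1u^\top\ell$.

The spatial mean $s$ of the fit tends to $\zeta_0$. Regressing the fit on $s$ writes it as $sG_0+tG_1$, with nonrandom $G_0,G_1$ in the plane and

$$\bar G_0=1,\qquad \bar G_1=0,\qquad \|G_1\|^2=w,\qquad \mathrm E(st)=0.$$

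The terms $s(G_0-1)/h$ and $tG_1/h$ are orthogonal and have a bounded sum, so each is bounded. By (7), the error divided by $h^2$ is at least

$$\mathrm Es^2\,\Big\|u^\top\gamma-\frac{G_0-1}h\Big\|^2+\mathrm E\Big\|u^\top(\nabla X-\gamma\zeta_0)-\frac thG_1\Big\|^2+o(1).$$

By the Eckart–Young theorem, the second term is at least $w(\operatorname{tr}\Lambda-\lambda_{\max})$. Since $\lambda_{\max}$ is simple, we obtain, after a choice of sign,

$$G_0=1+hu^\top\gamma+o(h),\qquad G_1\to u^\top\ell,\qquad t/h\to\zeta_1. \tag{8}$$

Write $\Pi G_0=1+\sum a_{0d}(u_d)$ and $\Pi G_1=\sum a_{1d}(u_d)$, with all $a_{jd}$ of mean zero. Put

$$F(\theta)=\prod_d(1+a_{0d}+h\theta a_{1d}),\qquad \Psi_h(\theta)=h^{-2}\Pi^\perp F(\theta).$$

Then $F(\theta)$ is the only rank-one tensor with additive part $\Pi(G_0+h\theta G_1)$. By (8), as polynomials in $\theta$ of degree at most $D$,

$$\Psi_h(\theta)\to\sum_{d<e}(\gamma_d+\theta\ell_d)(\gamma_e+\theta\ell_e)\,u_du_e. \tag{9}$$

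*Step 2: the nonadditive part is small.* Apply Step 1 to the two-component PCA fit $\mathcal P$ of $\Pi\mathcal X$. The CP fit $sF(0)+(t/h)\{F(1)-F(0)\}$ has additive part $\mathcal P$ and nonadditive part $O(h^2)$. Hence

$$e^{\rm cp}\le\mathrm E\|\Pi\mathcal X-\mathcal P\|^2+O(h^4).$$

Step 1 therefore applies to $\hat{\mathcal X}$, and from now on its notation refers to $\hat{\mathcal X}$. Since $\Pi\hat{\mathcal X}$ fits $\Pi\mathcal X$ no better than $\mathcal P$ does, the last display and (7) give $\Pi^\perp\hat{\mathcal X}=O(h^2)$. Orthogonality of $s$ and $t$ then yields

$$\Pi^\perp G_0=O(h^2),\qquad \Pi^\perp G_1=O(h).$$

*Step 3: location of the components.* Choose $d\ne e$ with $\ell_d\ell_e\ne0$. Every rank-one tensor satisfies

$$\bar{\mathcal U}\,\langle\mathcal U,u_du_e\rangle=\langle\mathcal U,u_d\rangle\langle\mathcal U,u_e\rangle.$$

By (8), $G_1$ does not satisfy this for small $h$. So after rescaling, $\mathcal U_r=G_0+h\theta_rG_1$ with real $\theta_1\ne\theta_2$. For $\mathcal U_r$, the left side of the identity is $O(h^2)(1+|\theta_r|)$. The right side is $h^2$ times a quadratic in $\theta_r$ whose coefficients converge, the leading one to $w^2\ell_d\ell_e\neq0$. Hence $\theta_1$ and $\theta_2$ are bounded. Moreover $\mathcal U_r=F(\theta_r)$.

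*Step 4: moving the two roots.* For real $m$ and $b$, let $r_0+\theta r_1$ be the remainder of $\Psi_h(\theta)$ modulo $\theta^2-m\theta-b$. Put

$$\hat{\mathcal X}(m,b)=\Pi\hat{\mathcal X}+h^2\{sr_0+(t/h)r_1\}.$$

If $m^2+4b>0$, the quadratic has distinct real roots $\theta_1',\theta_2'$. Then $\hat{\mathcal X}(m,b)$ is the CP fit $\sum s_r'F(\theta_r')$, with scores determined by

$$s_1'+s_2'=s,\qquad s_1'\theta_1'+s_2'\theta_2'=t/h. \tag{10}$$

The bounded point $(m_h,b_h)=(\theta_1+\theta_2,-\theta_1\theta_2)$ gives $\hat{\mathcal X}$ itself.

The error of $\hat{\mathcal X}(m,b)$ is a constant plus $h^4\varphi_h(m,b)$, where $\varphi_h=h^{-4}\mathrm E\|\Pi^\perp\{\mathcal X-\hat{\mathcal X}(m,b)\}\|^2$. This is a polynomial of bounded degree. By (7)–(9), its coefficients converge to those of $w^2\varphi$, with $\varphi$ as in (4). Pass to a subsequence with $(m_h,b_h)\to(m_0,b_0)$. Then $m_0^2+4b_0\ge0$.

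In case (i), $(m_h,b_h)$ minimizes $\varphi_h$ on an open set, so $\nabla\varphi_h(m_h,b_h)=0$. Hence $\nabla\varphi(m_0,b_0)=0$ and $(m_0,b_0)=(m^*,b^*)$. This contradicts $\Delta<0$.

In case (ii), $(m_0,b_0)$ minimizes $\varphi$ on $\{m^2+4b\ge0\}$, so again it equals $(m^*,b^*)$. The roots stay separated, and (10) shows that the scores are bounded. This contradicts the choice of the fits.

**Case $q\ge2$.** The two-component PCA fit of $\bar{\mathcal X}\in\mathbb R^q$ is a CP fit with constant spatial factors. If $e_0$ is its error for $\bar{\mathcal X}$, then $e^{\rm cp}\le e_0+O(h^2)$. The spatial mean of $\hat{\mathcal X}$ has error at least $e_0$ for $\bar{\mathcal X}$. So $\hat{\mathcal X}$ differs from its spatial mean by $O(h)$. By the eigenvalue gap, that mean can be written as $O_hs$, where $O_h\to O$ has orthonormal columns and $s\to Z(x)$.

The means of $\mathcal U_1$ and $\mathcal U_2$ thus span the range of $O_h$. Hence $\mathcal U_r=O_hv_r\prod_d(1+hg_{rd}(u_d))$, where $v_1,v_2$ is a basis of $\mathbb R^2$ and each $g_{rd}$ has mean zero. The matrices that are diagonal in this basis form a plane containing $I$. Let $N_h\perp I$ be a unit matrix in this plane; it has distinct real eigenvalues. For suitable functions $\alpha_d,\beta_d$ of mean zero and $N=N_h$,

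$$\hat{\mathcal X}=O_h\prod_d\big\{I+h\alpha_d(u_d)I+h\beta_d(u_d)N\big\}\,s. \tag{11}$$

The main effects $hO_h(\alpha_dI+\beta_dN_h)s$ are $O(h)$, so $\alpha$ and $\beta$ are bounded. Conversely, (11) is a CP fit with the same spatial mean for any $\alpha,\beta$ of mean zero and any $N\perp I$ with distinct real eigenvalues. This is an open set of parameters.

Up to an additive constant, the error of (11) divided by $h^2$ is a polynomial in $(\alpha,\beta,N)$ of bounded degree. Its coefficients converge to those of

$$\sum_d\mathrm E\big\|u_d\,\partial_dX-O(\alpha_dI+\beta_dN)Z\big\|^2=\chi(\alpha)+\|\mathbf M-\beta\otimes N\|^2. \tag{12}$$

Here $\chi$ depends only on $\alpha$, and $\mathbf M=(u_dM_d^\circ)_d$, where $M_d^\circ$ is the part of $M_d$ orthogonal to $I$. We view $\mathbf M$ as a matrix with rows indexed by $(d,u_d)$ and lying in $I^\perp$. Its leading right singular vector is $N^*$.

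Take a limit $(\alpha,\beta,N)$ of the parameters of $\hat{\mathcal X}$. Then $N$ is a unit matrix with real eigenvalues.

In case (i), this point is a limit of local minimizers. So (12) has zero gradient and positive semidefinite Hessian there. Such a point is a global minimizer, as in Baldi and Hornik (1989). Indeed, the zero gradient says that $\mathbf M'=\mathbf M-\beta\otimes N$ satisfies $\mathbf M'N=0$ and $\mathbf M'^\top\beta=0$. Suppose that $\mathbf M'\ne0$, with largest singular value $\sigma_1$ and unit singular vectors $a,b$. At $(\beta+\tau a,N+\tau\kappa b)$, the function (12) changes by

$$\tau^2(1+\kappa^2\|\beta\|^2-2\kappa\sigma_1)+O(\tau^3).$$

The coefficient of $\tau^2$ is nonnegative for all $\kappa$, so $\sigma_1\le\|\beta\|$. Whether or not $\mathbf M'$ vanishes, $N$ is therefore a leading singular vector of $\mathbf M$. So $N=\pm N^*$, which contradicts $\Delta<0$.

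In case (ii), the limit minimizes (12) among parameters for which $N$ has real eigenvalues. Since $\Delta>0$, it is a global minimizer, so $N=\pm N^*$. The spectral projections of $N_h$ are then bounded, and so are the two terms of (11). This contradicts the choice of the fits. ∎

### 5.3 Stationary images

**Proof of Theorem 6:** Since $\mathrm EXX^\top$ is constant, each $\mathrm E(\partial_dX\,X^\top)$ is skew-symmetric.

Let $q=1$. Then $\gamma=0$, and a second differentiation gives $\mathrm E(X\,\partial_d\partial_eX)=-\lambda_{de}$. Since $\Lambda$ is constant, $\mathrm E(\partial_dX\,\partial_e\partial_fX)$ is antisymmetric in $(d,e)$. It is also symmetric in $(e,f)$, so it vanishes. Minimizing (4) gives

$$m^*=0,\qquad b^*=-\frac{\sum_{d<e}\lambda_{de}\ell_d\ell_e}{\mathrm EX^2\,\sum_{d<e}\ell_d^2\ell_e^2}.$$

No coordinate vector is a leading eigenvector, so $\lambda_{dd}<\lambda_{\max}$ for every $d$. Therefore

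$$2\sum_{d<e}\lambda_{de}\ell_d\ell_e=\lambda_{\max}-\sum_d\lambda_{dd}\ell_d^2>0,$$

and $\Delta=4b^*<0$.

Let $q\ge2$, and put $\Sigma=\mathrm EZZ^\top$. Skew-symmetry gives

$$M_d=\mathrm E(Z_2\,\partial_dZ_1)\,N_0,\qquad N_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\Sigma^{-1}.$$

We have $\langle N_0,I\rangle=\operatorname{tr}(N_0\Sigma)=0$, so (C4) holds with $N^*$ proportional to $N_0$. This matrix has trace zero and positive determinant, so $\Delta<0$.

In both cases Theorem 5 applies with $K=[0,1]^D$.

For the sample statement, use the strong law of large numbers in $C([0,1]^D)$. The sample second moments of $X$ and its derivatives up to order two converge uniformly, almost surely. Condition (C4) is open in these moments, and $\Delta$ is continuous in them. So for large $n$, Theorem 5(i) applies to the empirical distribution. ∎

**Proof of Proposition 1:** In both parts $R=N_{k-1}$. So $V_\Gamma$ is the graph of $T$, it is the unique minimizer in (3), and (6) holds.

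(i) Here $k=1$. A graph $\{v+\sum_dz_dA_dv:v\in\mathbb R^q\}$ has a basis in $Y$ exactly when the $A_d$ are simultaneously diagonalizable over $\mathbb R$. So for a graph in $\mathbb S$, each $A_d$ has real eigenvalues. For $V_\Gamma$ we have $A_d=\mathrm E(\partial_dX\,X^\top)(\mathrm EXX^\top)^{-1}$. This matrix is similar to a skew-symmetric one, so its eigenvalues are real only if it is zero. The converse holds because $J_-\in\mathbb S$.

(ii) Here $k=2$. Rescale so that $\mathrm EX^2=1$. The moment identities in the previous proof give

$$V_\Gamma=\operatorname{span}\{1-\tfrac12z^\top\Lambda z,\ z_1,\dots,z_D\}.$$

If $\lambda_{de}=-a_da_e$ for $d\neq e$, this space is spanned by $z_1,\dots,z_D$ and the truncation of $\prod_d(1+a_dz_d-\lambda_{dd}z_d^2/2)$. So it lies in $\mathbb S$.

Conversely, let graphs $V_j\to V_\Gamma$ have bases in $Y$. After a perturbation, all basis elements have constant term $1$. Their linear coefficients are $D+1$ distinct real solutions $a$ of a system

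$$a_da_e=\kappa_{de}+\epsilon_{de}^\top a\quad(d<e),\qquad\text{where }\kappa_{de}\to-\lambda_{de},\quad\epsilon_{de}\to0 .$$

If one solution stays bounded along a subsequence, a limit point is the required vector.

Otherwise all solutions diverge. Along a subsequence, two of them have their largest absolute coordinate in the same position, say the first. Put $y=(1/a_1,a_2,\dots,a_D)$ and $\omega(y)=a/a_1=(1,y_1y_2,\dots,y_1y_D)$. Dividing the equations indexed by $(1,e)$ and $(2,3)$ by $a_1$ gives

$$y_e=\kappa_{1e}y_1+\epsilon_{1e}^\top\omega(y)\quad(e\ge2),\qquad y_1y_2y_3=\kappa_{23}y_1+\epsilon_{23}^\top\omega(y).$$

Since $y_1\to0$ and $\omega$ is bounded, the first equations show that $y\to0$ for both solutions. These polynomial systems converge to

$$y_e+\lambda_{1e}y_1=0\quad(e\ge2),\qquad y_1y_2y_3+\lambda_{23}y_1=0,$$

whose Jacobian at $0$ is invertible. For large $j$ they therefore have at most one solution in a fixed neighborhood of $0$. This is a contradiction. ∎

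## References

Pierre Baldi and Kurt Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

Simon Barthelmé and Konstantin Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42(1):17–57, 2021.

Paul Breiding, Sarah Eggleston, and Andrea Rosana. Typical ranks of random order-three tensors. arXiv:2407.08371, 2024.

Vin de Silva and Lek-Heng Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30(3):1084–1127, 2008.

Tobin A Driscoll and Bengt Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43:413–422, 2002.

Joe Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

Wim P Krijnen, Theo K Dijkstra, and Alwin Stegeman. On the non-existence of optimal solutions and the occurrence of "degeneracy" in the Candecomp/Parafac model. *Psychometrika*, 73(3):431–439, 2008.

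Michelle F Miranda, Hongtu Zhu, and Joseph G Ibrahim. TPRM: Tensor partition regression models with applications in imaging biomarker detection. *The Annals of Applied Statistics*, 12(3):1422–1450, 2018.

Kristian Ranestad, Anna Seigal, and Kexin Wang. A real generalized trisecant trichotomy. arXiv:2409.01356, 2024.

Alwin Stegeman and Shmuel Friedland. On best rank-2 and rank-(2,2,2) approximations of order-3 tensors. arXiv:1604.06011, 2016.

Jos M F ten Berge. The typical rank of tall three-way arrays. *Psychometrika*, 65(4):525–532, 2000.

*Varying Coefficient Tensor Regression* (VCTR). Manuscript.

Hugh E Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133(1):167–178, 1968.

Ya Zhou, Raymond K W Wong, and Kejun He. CP degeneracy in tensor regression. arXiv:2010.13568, 2020.
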